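# Topological Classification Of Koopman Approximate Point Spectra In $L^p$ For Smooth Maps On Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets are approximate point spectra of bounded Koopman operators on $L^p(\mathcal X,\omega)$, $1\le p<\infty$, when $\mathcal X$ is a closed connected manifold, $\omega$ is a smooth positive density and the map is $C^1$. A map of finite order $q$ gives the $q$-th roots of unity. For maps of infinite order there is a topological dichotomy. If $\mathcal X$ is the circle, or has no smooth self-covering with more than one sheet, the sets that occur are exactly the annuli $\{a\le|z|\le b\}$ with $0<a\le1\le b$. On every other such manifold they are exactly the compact rotation-invariant sets that omit $0$ and meet $\{|z|\ge1\}$ in an annulus $\{1\le|z|\le b\}$. All these sets are realized by $C^\infty$ maps. In the second case each of them is also approximated arbitrarily well on a $C^1$-open set of maps. As an application, deciding from point evaluations whether the approximate point spectrum has at most countably many components has Solvability Complexity Index $0$ in the first case and $\infty$ in the second.

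**Keywords:** Koopman operators · approximate point spectrum · inverse spectral problem · self-coverings · $L^p$-spaces · Solvability Complexity Index

## 1. Introduction

Koopman [Ko] proposed to study a map $F$ through the linear operator $\mathcal K_Ff=f\circ F$. Following Mezić [Me], the spectral sets of this operator have become a main target of data-driven dynamics. Residual methods [CT] search for observables that nearly satisfy an eigenvalue equation, so the set they approximate is the approximate point spectrum $\sigma_{\rm ap}(\mathcal K_F)$.

The number of limits needed to compute this set is measured by the Solvability Complexity Index (SCI) [Ha]. Colbrook, Mezić and Stepanenko [CMS] proved upper and lower bounds in $L^2$. Our starting point is Sorg's paper [So1]. For $1<p<\infty$ it computes $\sigma_{\rm ap}(\mathcal K_F)$ on $L^p$ in three limits, and in two when a modulus of continuity is known. Its appendix shows that finite cycles and odometers produce too few different spectra to encode difficult predicates. The sequel [So2] meets a similar obstruction in $L^\infty$ and obtains infinite SCI for a union of point-spectral problems on the Cantor space.

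This leads to a question about the range of the problem function:

> **Q:** Which sets can be the approximate point spectrum of a smooth dynamical system on a given state space?

We answer Q for bounded Koopman operators on every closed connected manifold $\mathcal X$ with a smooth positive density, and for every $1\le p<\infty$. Call $\mathcal X$ *flexible* if $\dim\mathcal X\ge2$ and there is a smooth covering $\mathcal X\to\mathcal X$ with more than one sheet. Call it *rigid* otherwise. For $C^1$ maps of infinite order we prove the following (Theorem 6.1).

- On a rigid manifold the possible sets are exactly the annuli $\{a\le|z|\le b\}$ with $0<a\le1\le b$.
- On a flexible manifold they are exactly the unions of an annulus $\{1\le|z|\le b\}$ with an arbitrary compact rotation-invariant subset of $\{0<|z|\le1\}$.

Each set is realized by a $C^\infty$ map. Thus every Cantor set of circles in the punctured unit disc occurs on the two-torus, while none occurs on the circle or the two-sphere. Disconnected spectra also occur on $C^1$-open sets of maps (Theorem 6.3). Finally, the construction gives a finite-information realization, in the sense of [So1], of a non-Borel predicate by a $C^\infty$-compact family of maps (Theorem 6.4). These maps do not preserve $\omega$, and we do not address the measure-preserving problem posed in [So1].

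The closest earlier work concerns restrictions on spectra. Ridge proved that approximate point spectra of $L^p$ composition operators have circular symmetry off the unit circle [Ri2], and he determined those of weighted shifts [Ri1]. Annular spectra and dynamical criteria for approximate eigenvalues belong to the classical theory of weighted composition operators [An, CL, Ki]; see also [Ma]. Section 3 and the diffeomorphism case of Section 4 are variants of that theory, which we prove in the form needed here. Christensen and Vaes [CV] found an analogous contrast between rigidity and universality for KMS spectra of group actions. To our knowledge, the smooth realization in Section 5 and the resulting dichotomy are new.

The realization works as follows. We build a self-covering with a smooth invariant density that vanishes exactly on a cube. The density forces all spectrum off the unit circle to come from the inverse branches over this cube. We prescribe these branches explicitly and then use the disc theorem and Moser's method to insert them into the manifold.

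## 2. Preliminaries And Definitions

We write $\mathbb T$ for the unit circle in $\mathbb C$, $E_q$ for the $q$-th roots of unity and $d_H$ for the Hausdorff metric. Smooth means $C^\infty$. A closed manifold is smooth, compact, without boundary and of dimension $d\ge1$. A map has *finite order* if one of its iterates is the identity, and *infinite order* otherwise. For a bounded operator $B$,
$$\sigma_{\rm ap}(B):=\Big\{z\in\mathbb C:\inf_{\|f\|=1}\|(B-z)f\|=0\Big\}.$$

### 2.1. General Algorithms And Towers Of Algorithms

We use the exact point-evaluation model of [So1]. A query returns $\varphi(F(x))$, where $x\in\mathcal X$ and $\varphi$ belongs to a fixed point-separating family of continuous functions.

A *general algorithm* makes finitely many queries on each input $F$. On any other input that gives the same answers to these queries, it makes the same queries and returns the same output. A *tower of height $k$* represents a problem function as a $k$-fold iterated pointwise limit of general algorithms. The least possible height is $\mathrm{SCI}_G$, and $\mathrm{SCI}_G=\infty$ if no tower exists.

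### 2.2. Discs And Densities

We need two classical results from differential topology.

**Theorem 2.1 (Disc theorem, [Pa], [Hi, Ch. 8, §3]).** Let $\mathcal X$ be a closed connected manifold of dimension $d\ge2$. Let $(e_i)_{i\le k}$ and $(e_i')_{i\le k}$ be smooth embeddings of a closed $d$-disc, with pairwise disjoint images within each family. If $\mathcal X$ is orientable, assume that $e_i$ and $e_i'$ induce the same orientation for each $i$. Then there is a diffeomorphism $\Phi$ of $\mathcal X$ with $\Phi\circ e_i=e_i'$ for all $i$.

The version for several discs follows by induction from the compactly supported version for one disc. Indeed, removing disjoint discs preserves both connectedness and non-orientability.

**Theorem 2.2 (Moser [Mo]).** Let $M$ be a connected manifold without boundary, with a smooth positive density $\omega$. Let $H_0,H_1$ be smooth positive functions such that $H_0-H_1$ has compact support and integral zero. Then a compactly supported diffeomorphism of $M$ pushes $H_0\omega$ forward to $H_1\omega$.

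Here one writes $H_0-H_1=\operatorname{div}_\omega V$ with $V$ compactly supported, and integrates the field $V/((1-t)H_0+tH_1)$ over $0\le t\le1$. No orientation is needed.

## 3. Koopman Framework On $L^p(\mathcal X,\omega)$

Fix $1\le p<\infty$. The set $\sigma_{\rm ap}(\mathcal K_F)$ always refers to $L^p$.

### 3.1. The Radial Set

In this subsection $(\mathcal X,\omega)$ is any finite measure space with $\omega(\mathcal X)>0$. The map $F$ is measurable, and $F_\#\omega$ has a bounded density with respect to $\omega$. This is the condition for boundedness of $\mathcal K_F$ [So1, Prop. 3.1]. Put
$$\rho_n:=\frac{d(F^n)_\#\omega}{d\omega},\qquad\text{so that}\qquad\|\mathcal K_F^nf\|_p^p=\int|f|^p\rho_n\,d\omega .$$

**Definition 3.1 (Radial set).** The *radial set* of $F$ is
$$S_F:=\Big\{r\ge0:\ \inf_{u\ge0,\ \|u\|_1=1}\|\mathcal K_Fu-ru\|_1=0\Big\}.$$
For $S\subset[0,\infty)$, put $\Sigma_p(S):=\{z\in\mathbb C:|z|^p\in S\}$. A compact set $S\subset(0,\infty)$ is *admissible* if $S\cap[1,\infty)=[1,R]$ for some $R\ge1$.

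The set $S_F$ is compact, and the constant function shows that $1\in S_F$.

**Lemma 3.2 (Reduction to the radial set).** One has
$$\Sigma_p(S_F)\setminus\mathbb T\ \subset\ \sigma_{\rm ap}(\mathcal K_F)\ \subset\ \Sigma_p(S_F).$$

*Proof.* If $\|f\|_p=1$ and $u=|f|^p$, then Hölder's inequality gives
$$\|\mathcal K_Fu-|z|^pu\|_1\le p\,(\|\mathcal K_F\|+|z|)^{p-1}\|\mathcal K_Ff-zf\|_p .$$
This proves the second inclusion.

For the first we use a complex version of the Mazur map. Let $r=|z|^p\ne1$. Choose $\zeta$ with $\operatorname{Re}\zeta=1/p$ and $r^\zeta=z$, where $0^\zeta:=0$. For $a,b\ge0$,
$$|a^\zeta-b^\zeta|\le p|\zeta|\,|a^{1/p}-b^{1/p}|\le p|\zeta|\,|a-b|^{1/p}.$$
If $u\ge0$ and $\|u\|_1=1$, then $f=u^\zeta$ is a unit vector in $L^p$, and
$$\|\mathcal K_Ff-zf\|_p^p\le(p|\zeta|)^p\,\|\mathcal K_Fu-ru\|_1 .\qquad\square$$

**Lemma 3.3 (Gap inequality).** Let $r>0$ and $r\notin S_F$. There is $c\in(0,1)$ such that, almost everywhere,
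$$c\sum_{j=i}^{n-1}r^{-j}\rho_j\le r^{-i}\rho_i+r^{-n}\rho_n\qquad(0\le i<n).\tag{3.1}$$
If $r>1$, then $\rho_j\le r^j/c$ almost everywhere for all $j$. Consequently, $S_F\cap[1,\infty)$ is an interval.

*Proof.* Choose $c$ with $\|\mathcal K_Fv-rv\|_1\ge cr\|v\|_1$ for all $v\ge0$. For $u\ge0$, apply this to $v=\sum_{j=i}^{n-1}r^{-j}\mathcal K_F^ju$. We have
$$\mathcal K_Fv-rv=r\big(r^{-n}\mathcal K_F^nu-r^{-i}\mathcal K_F^iu\big),$$
and the $L^1$-norm is additive on nonnegative functions. This gives (3.1) integrated against $u$. Since $u$ is arbitrary, (3.1) follows.

Let $r>1$. Then $\sum_nr^{-n}\rho_n$ is integrable, because $\int\rho_n\,d\omega=\omega(\mathcal X)$. Hence $r^{-n}\rho_n\to0$ almost everywhere, and (3.1) with $i=0$ gives $\rho_j\le r^j/c$. Every $t\in S_F$ satisfies $t^j\le\|\mathcal K_F^j\|_{L^1\to L^1}=\|\rho_j\|_\infty$, so $t\le r$. $\square$

Thus, even for measurable maps, an approximate point spectrum that contains $\mathbb T$ and omits $0$ has the form $\Sigma_p(S)$ with $S$ admissible.

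### 3.2. Continuously Differentiable Maps

From now on $\mathcal X$ is a closed connected manifold and $\omega$ is a smooth positive density. Any two such densities give equivalent norms. Hence neither $S_F$ nor $\sigma_{\rm ap}(\mathcal K_F)$ depends on $\omega$, and we may choose $\omega$ conveniently.

Let $\Omega^1_{\mathcal X}$ be the class of $C^1$ maps $F:\mathcal X\to\mathcal X$ with bounded Koopman operator. Write $JF$ for the absolute Jacobian with respect to $\omega$.

The class $\Omega^1_{\mathcal X}$ consists exactly of the $C^1$ local diffeomorphisms, which are coverings by compactness. Indeed, boundedness gives $\omega(B)\le C\omega(F(B))$ for small closed balls $B$, and this excludes zeros of $JF$. Conversely, for a local diffeomorphism the transfer operator
$$\mathcal L_Fh(x):=\sum_{F(\xi)=x}\frac{h(\xi)}{JF(\xi)}$$
preserves $C(\mathcal X)$ and satisfies $F_\#(h\omega)=(\mathcal L_Fh)\omega$. So $\rho_n=\mathcal L_F^n1$ is continuous and positive. In particular $0\notin S_F$, the set $S_F$ is admissible, and the inequalities of Lemma 3.3 hold everywhere.

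**Lemma 3.4 (Eigenmeasures).** Let $F\in\Omega^1_{\mathcal X}$ and $r>0$.

i) One has $r\in S_F$ if and only if some Borel probability measure $\nu$ satisfies
$$\int\mathcal L_Fh\,d\nu=r\int h\,d\nu\quad\text{for all bounded Borel functions }h.\tag{3.2}$$

ii) If $r^{-n}\rho_n(x)$ stays between two positive constants for some $x$, then $r\in S_F$.

iii) If $T$ is non-empty and compact and $F^{-1}(T)\subset T$, then $S_F$ meets $[\min_T\rho_1,\max_T\rho_1]$.

*Proof.* Let $u_k$ be a minimizing sequence in Definition 3.1 for $r\in S_F$. For continuous $h$,
$$\int(\mathcal L_Fh-rh)u_k\,d\omega=\int h\,(\mathcal K_Fu_k-ru_k)\,d\omega\to0.$$
So any weak-$*$ limit $\nu$ of $u_k\omega$ satisfies (3.2) for continuous $h$. Both sides of (3.2) define finite Borel measures, so the identity extends to bounded Borel $h$.

Conversely, (3.2) gives $\int\rho_j\,d\nu=r^j$. If $r\notin S_F$, integrating (3.1) with $i=0$ gives $cn\le2$ for all $n$, which is impossible. Evaluating (3.1) at $x$ proves ii) in the same way.

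For iii), the map $\nu\mapsto\mathcal L_F^*\nu/\int\rho_1\,d\nu$ is a continuous self-map of the probability measures on $T$. It has a fixed point by the Schauder–Tychonoff theorem. Apply i) with $r=\int\rho_1\,d\nu$. $\square$

### 3.3. The Unit Circle

**Proposition 3.5.** Let $F\in\Omega^1_{\mathcal X}$. If $F$ has finite order $q$, then $\sigma_{\rm ap}(\mathcal K_F)=E_q$. Otherwise $\sigma_{\rm ap}(\mathcal K_F)=\Sigma_p(S_F)$.

*Proof.* Suppose that some $z\in\mathbb T$ lies outside $\sigma_{\rm ap}(\mathcal K_F)$. This holds in particular when $F$ has finite order. By Lemma 3.2 it suffices to show that $F$ then has a finite order $q$ and that $\sigma_{\rm ap}(\mathcal K_F)=E_q$.

**Step 1: a bound on backward orbits.** For a Borel set $B$, let $\widehat B=\bigcup_{j\ge0}F^{-j}B$ and let $\tau\ge0$ be the first entry time into $B$. The function $f=z^{-\tau}\mathbf 1_{\widehat B}$ satisfies $|\mathcal K_Ff-zf|\le2\cdot\mathbf 1_B$. Hence there is $C$, independent of $B$, with
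$$\omega(\widehat B)\le C\,\omega(B).\tag{3.3}$$

**Step 2: the periodic points have positive measure.** Otherwise almost every orbit is infinite, since preimages of null sets are null. Fix $0<\vartheta<1/(4C)$ and $M$ with $(1-\vartheta)^M\le1/2$. Choose a finite Borel partition so fine that $x,Fx,\dots,F^{M-1}x$ lie in distinct cells for a set of points $x$ of measure at least $\omega(\mathcal X)/2$.

Include each cell in $B$ independently with probability $\vartheta$. Then $\mathbb E\,\omega(B)=\vartheta\,\omega(\mathcal X)$ and $\mathbb E\,\omega(\widehat B)\ge\omega(\mathcal X)/4$. This contradicts (3.3).

**Step 3: if $G=F^k$ fixes a set of positive measure, then $G=\mathrm{id}$.** The closed set $A=\{x:Gx=x,\ DG(x)=I\}$ contains the density points of the fixed set, so it is non-empty. If $A\ne\mathcal X$, then $A$ has a boundary point $x_0$. Every neighbourhood of $x_0$ contains points that $G$ does not fix.

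Write $G=\mathrm{id}+\phi$ in a chart at $x_0$. For fixed $M$ and $j\le M$, as $x\to x_0$,
$$G^jx-x=j\phi(x)+o(|\phi(x)|),\qquad J(G^j)(x)\to1 .$$
So a non-fixed point close to $x_0$ has a neighbourhood $U$ such that $U,GU,\dots,G^MU$ are disjoint and each has measure at least $\omega(G^MU)/2$. Taking $B=G^MU$ in (3.3) gives $M\le2C$. This fails for large $M$.

**Step 4: conclusion.** By Steps 2 and 3, $F$ has a finite order $q$, and almost every point has exact period $q$. Since $\mathcal K_F^q=I$, the spectrum lies in $E_q$. Choose a non-empty open set $B$ with $B,FB,\dots,F^{q-1}B$ disjoint. For $\zeta\in E_q$, the function $\sum_{j<q}\zeta^j\mathbf 1_{F^jB}$ is an eigenfunction with eigenvalue $\zeta$. $\square$

## 4. Rigid Manifolds

**Proposition 4.1 (Absence of gaps).** Let $F\in\Omega^1_{\mathcal X}$. If $F$ is a diffeomorphism, or if $\mathcal X$ is the circle, then $S_F$ is an interval.

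*Proof.* For a diffeomorphism, $S_{F^{-1}}=\{1/r:r\in S_F\}$. Apply Lemma 3.3 to $F$ and to $F^{-1}$.

Now let $\mathcal X$ be the circle with arc length. Suppose that $s<r<1$, $s\in S_F$ and $r\notin S_F$. Put
$$U:=\Big\{x:\sum_{j\ge0}r^{-j}\rho_j(x)<\infty\Big\}.$$
The series is integrable against an eigenmeasure for $s$, so $U\neq\emptyset$. For $x\in U$, let $n\to\infty$ in (3.1). This gives
$$c\sum_{j\ge i}r^{-j}\rho_j(x)\le r^{-i}\rho_i(x)\qquad(i\ge0).\tag{4.1}$$
With $i=0$ we get $U=\{\sum_jr^{-j}\rho_j\le1/c\}$, so $U$ is closed. The series has infinite $\omega$-integral, so $U\neq\mathcal X$. We show that $U$ is open, which contradicts connectedness.

Let $x\in U$. By (4.1), each tail of the series is at most $1-c$ times the preceding one. Hence $\rho_n(x)\le t^n/c$ with $t=(1-c)r$. Choose $\eta>0$ with $te^\eta<r$. Choose a small $\delta>0$ such that $\log|g'|$ varies by at most $\eta$ whenever $g$ is an inverse branch of $F$ on an arc of length at most $\delta$.

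Let $V$ be an arc of length $c\delta$ centred at $x$. We claim that every inverse branch $g$ of $F^n$ on $V$ satisfies
$$\sup_V|g'|\le e^{\eta n}|g'(x)|.$$
This is clear for $n=0$. If it holds for $n$, then $g(V)$ has length at most $e^{\eta n}\rho_n(x)\,c\delta\le\delta$. The choice of $\delta$ then gives the claim for $n+1$. Summing over the branches yields $\rho_n\le(te^\eta)^n/c$ on $V$. Hence $V\subset U$. $\square$

**Lemma 4.2 (Radial diffeomorphisms).** For each $b>0$ there is an orientation-preserving smooth diffeomorphism $\psi_b$ of $\mathbb R^d$, of infinite order and with compact support in the open unit ball, such that $\psi_b(0)=0$, $D\psi_b(0)=b^{1/d}I$ and, uniformly on $\mathbb R^d$,
$$\min(1,b)^ne^{-o(n)}\le J(\psi_b^n)\le\max(1,b)^ne^{o(n)}.\tag{4.2}$$

*Proof.* Choose a smooth function $\beta$ that does not change sign, vanishes on $[1/2,\infty)$, is not identically zero on $(0,1/2)$, and has $\beta(0)=d^{-1}\log b$. Let $\psi_b$ be the time-one map of the field $\beta(|u|^2)u$.

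The norm $|u|$ is strictly monotone on non-constant orbits. So $\psi_b$ has infinite order, and its invariant probability measures are carried by the zeros of the field. At a zero $u\ne0$, both $\beta$ and $\beta'$ vanish at $|u|^2$, so $J\psi_b(u)=1$. Limits of empirical measures of long orbit segments in the unit ball are invariant. Integrating $\log J\psi_b$ against them gives (4.2). $\square$

**Corollary 4.3 (All intervals occur).** For $0<s\le1\le R$, every closed connected manifold has a smooth diffeomorphism $F$ of infinite order with $S_F=[s,R]$.

*Proof.* Take two disjoint coordinate balls on which $\omega$ is Lebesgue measure. Let $F^{-1}$ be $\psi_s$ on the first, $\psi_R$ on the second and the identity elsewhere. Then $\rho_n=J(F^{-n})$. Lemma 3.4 i) and (4.2) give $S_F\subset[s,R]$. Lemma 3.4 ii), applied at the two centres, gives $s,R\in S_F$. Now use Proposition 4.1. $\square$

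## 5. Spectral Realization On Flexible Manifolds

### 5.1. Local Models

Fix $d\ge2$, an integer $\ell>d$ and an admissible set $S$ with $s:=\min S<1$. Put $R:=\max S$ and $m:=d-1$. Write points of $\mathbb R^d$ as $u=(u_1,\dots,u_d)=(x,y)$, with $x\in\mathbb R$ and $y\in\mathbb R^m$. Divide the cube $Z:=[-4,4]^d$ into
$$\Delta:=[-1,1]^d,\qquad P:=\{u\in Z:|x|\ge3\},\qquad Y:=Z\setminus(\Delta\cup P).$$
We construct maps $g_0,\dots,g_{\ell-1}$ that will be the inverse branches of a covering near $Z$. The piece $P$ will produce $s$, the piece $Y$ will produce $S\cap(s,1)$, and $\Delta$ will produce $[1,R]$.

**Step 1: the first coordinate.** Let $w$ be a smooth even function that equals $1$ on $[0,1]$, decreases strictly on $[1,2]$ and equals $s$ on $[2,\infty)$. Choose a smooth odd function $e$ such that:

- on $[0,3]$ one has $e\ge0$, and $e(x)>0$ exactly when $w(x)\notin S$;
- $e(7/2)<0<e(4)$;
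- $|e'|\le(1-w)/2$ everywhere.

The set $\{x\ge0:w(x)\notin S\}$ is an open subset of $(1,2)$, where $w<1$. So a series of bump functions with sufficiently small coefficients gives such an $e$.

Put $f(x):=x-e(x)$. This is an odd increasing diffeomorphism of $\mathbb R$. It fixes $[0,1]\cup[2,3]$ pointwise, and $7/2<f(7/2)<f(4)<4$. Moreover $f'\ge w$, with strict inequality for $|x|>1$.

**Step 2: the columns.** Choose distinct points $c_1,\dots,c_{\ell-1}$ in the open box $(f(4),4)\times(-4,4)^{m-1}$. Take $\lambda\in(0,1)$ so small that the cubes
$$C_i:=c_i+\lambda[-10,10]^m$$
are disjoint and lie in this box, and that $\varepsilon:=(\ell-1)\lambda^m<s$. We call $C_i\times\mathbb R$ the $i$-th *column*.

**Step 3: the main branch.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $|x|\le2$ and to $1$ for $|x|\ge3$. Let $\mu$ be smooth and odd, with $\mu'>0$, $\mu'=1$ on $[0,1]$, and $\mu'$ strictly decreasing on $[1,\infty)$. Set
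$$\mu_x(t):=(1-\chi(x))\mu(t)+\chi(x)t,\qquad\theta(x):=\Big(\frac{w(x)-\varepsilon\chi(x)}{f'(x)}\Big)^{1/m},$$
$$\bar g(x,y):=\big(f(x),\ \theta(x)\mu_x(y_1),\ \dots,\ \theta(x)\mu_x(y_m)\big).$$
This is a smooth embedding of $\mathbb R^d$, equal to the identity on $\Delta$. Its derivative is triangular, with determinant
$$W(x,y):=\big(w(x)-\varepsilon\chi(x)\big)\prod_{k=1}^m\mu_x'(y_k).\tag{5.1}$$
Define
$$g_0:=\bar g\circ\psi_R .$$
We have $\theta\le1$ everywhere, $\theta<1$ for $|x|>1$, and $\mu(4)<4$. Hence
$$g_0(Z)\subset[-f(4),f(4)]\times(-4,4)^m,$$
and this set misses the columns. Choose $a\in(f(4),4)$ with $g_0(Z)\subset(-a,a)^d$ and $C_i\subset(-a,a)^m$ for all $i$.

**Step 4: the other branches.** Let
$$\eta(t):=\begin{cases}\exp\big(-e^{1/(|t|-4)}\big),&|t|>4,\\0,&|t|\le4.\end{cases}$$
This function is smooth. Let $\gamma$ be a smooth odd function on $[-4,4]$ that equals the identity near $\pm4$ and satisfies $\gamma'>1/2$ and $\gamma(a)<a$. Extend it oddly to a slightly larger interval by
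$$\gamma(4+t):=4+\frac{t}{1+t\log\big(1+m\,e^{-1/t}\log\lambda\big)}\qquad(t>0\text{ small}).$$
The difference between this expression and $4+t$ is flat at $t=0$. So the extension is smooth, and $\gamma'>1/2$ still holds near $[-4,4]$. The formula says that $e^{1/(\gamma(4+t)-4)}=e^{1/t}+m\log\lambda$. Therefore
$$\lambda^m\,\eta\circ\gamma=\eta .\tag{5.2}$$

For $1\le i<\ell$, put $j(i):=i$ if $i\le d$ and $j(i):=1$ otherwise. Let $u^{(j)}\in\mathbb R^m$ denote $u$ with its $j$-th coordinate deleted. With $j=j(i)$, define
$$g_i(u):=\Big(c_i+\lambda\,\gamma'(u_j)^{-1/m}\,O_iu^{(j)},\ \gamma(u_j)\Big).$$
Here $O_i$ is the identity or a coordinate reflection, chosen so that $g_i$ preserves orientation.

**Step 5: the density.** Put
$$H(u):=\sum_{i=1}^{\ell-1}\eta(u_{j(i)}).$$
We call $(g_0,\dots,g_{\ell-1},H)$ an *$\ell$-sheeted model for $S$*.

**Lemma 5.1 (Properties of a model).** There is an open neighbourhood $N$ of $Z$ such that the following hold.

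i) The $g_i$ are orientation-preserving smooth embeddings of $N$ with disjoint images, and $g_i(Z)\subset Z$.

ii) The function $H\ge0$ is smooth, $H^{-1}(0)=Z$, and $\sum_{i=0}^{\ell-1}Jg_i\cdot H\circ g_i=H$ on $N$. For $u\in N\setminus Z$, at least one of $g_1(u),\dots,g_d(u)$ lies outside $Z$.

iii) For $i\ge1$, one has $Jg_i=\lambda^m$ and $g_i(Z)\subset P$. The map $g_0$ sends each of $P$, $Y$, $\Delta$ into itself. Moreover $Jg_0=s-\varepsilon$ on $P$, $Jg_0=W$ on $Y$, and $g_0=\psi_R$ on $\Delta$.

iv) Put $\widehat W:=\max(W,s)$. Then $\widehat W\circ g_0\ge\widehat W$ on $Y$. The inequality is strict wherever $W>s$ and $W\notin S$.

v) Every $g_i$ maps the box $T:=[7/2,a]\times[-a,a]^m\subset P$ into its interior.

*Proof.* Choose $N\subset(-5,5)^d$ so small that the $g_i$ are defined on $N$ with $\gamma'>1/2$, and that $g_0(N)$ lies in $Z$ and misses the columns. For $i\ge1$, the image $g_i(N)$ lies in the $i$-th column. The last coordinate of $g_i(u)$ determines $u_{j(i)}$, and the other coordinates then determine the rest of $u$. The Jacobian is $(\lambda\gamma'^{-1/m})^m\gamma'=\lambda^m$. Since $\gamma$ preserves $[-4,4]$, we obtain i) and the first sentence of iii).

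The map $f$ preserves both $\{|x|<3\}$ and $\{|x|\ge3\}$, and the injective map $g_0$ sends $\Delta$ onto itself. Together with (5.1), this gives the rest of iii).

Every coordinate occurs in the definition of $H$, so $H^{-1}(0)=Z$. The last coordinate occurs exactly once, so $H(u)=\eta(u_d)$ on the columns. By (5.2),
$$Jg_i\cdot H(g_iu)=\lambda^m\eta\big(\gamma(u_{j(i)})\big)=\eta(u_{j(i)})\qquad(i\ge1).$$
Also $H\circ g_0=0$ on $N$. This proves ii).

In iv) there is nothing to prove if $W(u)\le s$. If $W(u)>s$, then $|x|<2$. On the slab $|x|<2$ we have $W=w(x)\prod_k\mu'(y_k)$, and $\bar g$ does not increase the modulus of any coordinate. So none of these factors decreases.

Suppose in addition that $W(u)\notin S$. If some $|y_k|>1$, then $|\theta(x)\mu(y_k)|<|y_k|$ and the factor $\mu'(y_k)$ increases strictly. Otherwise $w(x)=W(u)\notin S$. Then $1<|x|<2$ and $|f(x)|<|x|$, so the factor $w(x)$ increases strictly.

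Finally, v) follows from $f(7/2)>7/2$, $\gamma(a)<a$ and the choice of $a$. $\square$

### 5.2. The Spectrum Of A Model

**Definition 5.2.** A smooth $\ell$-sheeted covering $F:\mathcal X\to\mathcal X$ *carries* models for $S_1,\dots,S_k$ if the following hold for some choice of $\omega$.

1. There are disjoint coordinate copies $Z_1,\dots,Z_k$ of $Z$, near which $\omega$ is Lebesgue measure.
2. Near $Z_j$, the inverse branches of $F$ are the maps of the $j$-th model.
3. There is a continuous function $H\ge0$ on $\mathcal X$ with $\mathcal L_FH=H$ and $H^{-1}(0)=\bigcup_jZ_j$.

**Proposition 5.3.** If $F$ carries models for $S_1,\dots,S_k$, then $S_F=S_1\cup\dots\cup S_k$.

*Proof.* **Step 1: the prescribed points occur.** Consider one model, for a set $S$. All preimages of points of $P$ lie in $P$, and $\rho_1=s$ on $P$. Hence $\rho_n=s^n$ on $P$, and $s\in S_F$ by Lemma 3.4 ii).

Let $u\in Z$ be a fixed point of $g_0$ with $Jg_0(u)=r>s$. Then
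$$\rho_{n+1}(u)=r\rho_n(u)+\varepsilon s^n .$$
So $r^{-n}\rho_n(u)$ increases from $1$ to a finite limit, and $r\in S_F$. For $r\in S\cap(s,1)$, take $u=(x,0)$ with $w(x)=r$. For $r=R$, take $u=0$. Lemma 3.3 then gives $[1,R]\subset S_F$. Thus $S\subset S_F$.

**Step 2: eigenmeasures live on the cubes.** Suppose that $r\in S_F$ belongs to no $S_j$, and let $\nu$ satisfy (3.2). Since $r\ne1$ and $\mathcal L_FH=H$, we get $\int H\,d\nu=0$. So $\nu$ is carried by $\bigcup_jZ_j$.

Each cube contains its own preimage. Hence the restriction of $\nu$ to each cube satisfies (3.2). After restricting and normalizing, we may assume that $\nu$ is a probability measure on the cube $Z$ of one model, for a set $S$ with $r\notin S$. Then
$$\int_Z\sum_{i=0}^{\ell-1}Jg_i\cdot h\circ g_i\,d\nu=r\int_Zh\,d\nu\tag{5.3}$$
for all bounded Borel $h$.

**Step 3: the piece $P$.** Taking $h=\mathbf 1_P$ gives $(s-\varepsilon)\nu(P)+\varepsilon=r\nu(P)$, that is,
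$$(r-s)\,\nu(P)=\varepsilon\,\big(1-\nu(P)\big).$$
As $r\ne s$, it follows that $r>s$ and $\nu(P)<1$.

**Step 4: the piece $\Delta$.** If $h$ vanishes on $P$, only the term $i=0$ contributes to (5.3), and this term again vanishes on $P$. Iterating from $h=\mathbf 1_\Delta$ gives
$$r^n\nu(\Delta)=\int_\Delta J(\psi_R^n)\,d\nu .$$
Since $r\notin[1,R]$, (4.2) forces $\nu(\Delta)=0$.

**Step 5: the piece $Y$.** Taking $h=\mathbf 1_Y\,(\widehat W-r)$ gives
$$\int_Y\Big[(W-r)(\widehat W-r)+W\,\big(\widehat W\circ g_0-\widehat W\big)\Big]\,d\nu=0 .$$
Because $r>s$, the first summand is nonnegative and vanishes only where $W=r$. By Lemma 5.1 iv), the second summand is nonnegative, and it is positive where $W=r$. So the integrand is positive on all of $Y$, and $\nu(Y)=0$.

Steps 4 and 5 give $\nu(P)=1$, which contradicts Step 3. $\square$

### 5.3. Inserting The Models Into A Self-Covering

To apply Theorem 2.2 we need the push-forward of $H\omega$ to be positive off the cubes. So every point outside the cubes must have a preimage outside the cubes. A large number of sheets lets us arrange this.

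**Proposition 5.4.** Let $\mathcal X$ be flexible, and let $S_1,\dots,S_k$ be admissible sets whose minima are less than $1$. Then some smooth self-covering of $\mathcal X$ carries models for $S_1,\dots,S_k$.

*Proof.* **Step 1: placing the models.** A high even iterate of a nontrivial self-covering is a smooth covering $F_0$ with $\ell>6^d+d$ sheets. It preserves orientation if $\mathcal X$ is orientable.

Fix a Riemannian metric and a closed geodesic ball $D_0$ of radius less than the convexity radius. Identify its interior with $\mathbb R^d$. Let $\kappa_0,\dots,\kappa_{\ell-1}$ be the inverse branches of $F_0$ on $D_0$.

Take an $\ell$-sheeted model for each $S_j$. Inside its neighbourhood $N$, choose three smooth closed discs around the cube, each in the interior of the next. Balls of the norm $(\sum_iu_i^{2n})^{1/2n}$ with $n$ large will do. Translate the models so that, together with these discs and their images under the $g_i$, they lie in disjoint closed Euclidean balls. Taking unions over the models, we obtain
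$$\mathcal Z\subset Q_0\subset Q_1\subset Q_2,$$
where $\mathcal Z$ is the union of the cubes and each set lies in the interior of the next.

We regard each $g_i$ as a map on $Q_2$. Choose $\omega$ to be Lebesgue measure on the Euclidean balls. Extend the model functions from these balls to a smooth function $H$ on $\mathcal X$ that is positive off $\mathcal Z$.

**Step 2: disjoint sheets over the complement.** Take a maximal $\delta$-separated subset of $\mathcal X\setminus\operatorname{int}Q_2$. Let $D_1,\dots,D_M$ be the closed geodesic $\delta$-balls around its points. They cover $\mathcal X\setminus\operatorname{int}Q_2$. For small $\delta$ they are strongly convex and miss $Q_1$, and by volume comparison each meets at most $6^d$ of the others.

We choose successively an inverse branch $\tau_n$ of $F_0$ on $D_n$. We require its image to miss those of the earlier $\tau_{n'}$ and those of $\kappa_1,\dots,\kappa_d$. The intersection of two strongly convex balls is connected. So each of these branches excludes at most one of the $\ell$ branches on $D_n$, and it excludes none if its domain misses $D_n$. At most $6^d+d<\ell$ branches are excluded, so the choice is possible.

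**Step 3: prescribing the branches.** Let $Q^{(i)}:=Q_2$ for $1\le i\le d$, and $Q^{(i)}:=Q_1$ for the other indices $i$. The embeddings $\kappa_i|_{Q^{(i)}}$ and $\tau_n$ have pairwise disjoint images.

Choose smooth embeddings $e_n:D_n\to\mathcal X$ with disjoint images that miss $\mathcal Z\cup\bigcup_ig_i(Q_2)$. Take them orientation-preserving if $\mathcal X$ is orientable. Theorem 2.1 gives a diffeomorphism $\Phi$ with
$$\Phi\circ g_i=\kappa_i\ \text{ on }Q^{(i)},\qquad\Phi\circ e_n=\tau_n\ \text{ on }D_n .$$
Put $F_1:=F_0\circ\Phi$. Over $Q_1$, the maps $g_0,\dots,g_{\ell-1}$ are all the inverse branches of $F_1$. Hence $\mathcal L_{F_1}H=H$ on $Q_1$.

Every point of $Q_2\setminus\mathcal Z$ has a preimage outside $\mathcal Z$, by Lemma 5.1 ii). Every point $x\in D_n$ has the preimage $e_n(x)\notin\mathcal Z$. Therefore $\mathcal L_{F_1}H>0$ on $\mathcal X\setminus\mathcal Z$.

**Step 4: correcting the density.** The manifold $\mathcal X\setminus Q_0$ is connected. On it, $\mathcal L_{F_1}H$ and $H$ are smooth and positive, and their difference has compact support and integral zero. Theorem 2.2 gives a diffeomorphism $\Psi$ of $\mathcal X$, equal to the identity on $Q_0$, with
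$$\Psi_\#\big((\mathcal L_{F_1}H)\,\omega\big)=H\omega .$$
Then $F:=\Psi\circ F_1$ satisfies $\mathcal L_FH=H$, and its inverse branches over $Q_0$ are still the $g_i$. $\square$

## 6. Classification, Stability And A Lower Witness

### 6.1. The Classification

**Theorem 6.1 (Classification).** Let $\mathcal X$ be a closed connected manifold with a smooth positive density, and let $1\le p<\infty$. A map $F\in\Omega^1_{\mathcal X}$ of finite order $q$ has $\sigma_{\rm ap}(\mathcal K_F)=E_q$. As $F$ ranges over the maps of infinite order in $\Omega^1_{\mathcal X}$, the sets $\sigma_{\rm ap}(\mathcal K_F)$ are exactly

i) the annuli $\Sigma_p([s,R])$ with $0<s\le1\le R$, if $\mathcal X$ is rigid;

ii) the sets $\Sigma_p(S)$ with $S$ admissible, if $\mathcal X$ is flexible.

Every set in i) and ii) is realized by a $C^\infty$ map.

*Proof.* By Proposition 3.5, it suffices to determine the sets $S_F$ for maps of infinite order. They are admissible by Section 3.2, and all admissible intervals occur by Corollary 4.3.

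A $C^1$ covering can be $C^1$-approximated by a smooth covering with the same number of sheets. So on a rigid manifold other than the circle, every $F\in\Omega^1_{\mathcal X}$ is a diffeomorphism. Proposition 4.1 now gives i).

An admissible set that is not an interval has minimum less than $1$. On a flexible manifold it occurs by Propositions 5.4 and 5.3. The realizing map is not injective, so it has infinite order. This proves ii). $\square$

**Remark 6.2 (Examples).** Manifolds with nonzero Euler characteristic are rigid, and so are manifolds with finite fundamental group. The product of a circle with any closed connected manifold is flexible. Among closed surfaces, exactly the torus and the Klein bottle are flexible. By Section 3.1, smooth maps of a flexible manifold realize every approximate point spectrum that contains $\mathbb T$, omits $0$ and is possible for a bounded Koopman operator over any finite measure space.

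### 6.2. Stability Under Perturbation

The models use flat functions and an exactly invariant density. The next result shows that disconnected spectra survive when both are perturbed away.

**Theorem 6.3 (Open sets of maps).** Let $\mathcal X$ be flexible and $1\le p<\infty$.

i) Let $S=\{s_1,\dots,s_k\}\cup[1,R]$ with $k\ge1$ and $0<s_j<1\le R$. There is a smooth $F\in\Omega^1_{\mathcal X}$ with $\sigma_{\rm ap}(\mathcal K_F)=\Sigma_p(S)$ such that $\sigma_{\rm ap}(\mathcal K_G)\to\Sigma_p(S)$ in $d_H$ as $G\to F$ in $C^1$.

ii) For every admissible $S$ and every $\delta>0$, there is a non-empty $C^1$-open set of maps $G$ with $d_H(\sigma_{\rm ap}(\mathcal K_G),\Sigma_p(S))<\delta$.

*Proof.* Let $F$ carry models for the sets $\{s_j\}\cup[1,R]$, so that $S_F=S$. Let $G_n\to F$ in $C^1$. For large $n$, the map $G_n$ is a covering with more than one sheet. By Proposition 3.5, it suffices to prove $S_{G_n}\to S$.

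For continuous $h$ we have $\mathcal L_{G_n}h\to\mathcal L_Fh$ uniformly. So the sets $S_{G_n}$ stay in a compact subset of $(0,\infty)$. Passing to weak-$*$ limits in (3.2) shows that every limit point of a sequence $r_n\in S_{G_n}$ lies in $S_F$.

Conversely, let $T_j$ be the box of Lemma 5.1 v) in the $j$-th model. The compact set $F(\mathcal X\setminus\operatorname{int}T_j)$ misses $T_j$. Hence $G_n^{-1}(T_j)\subset T_j$ for large $n$. Since $\mathcal L_{G_n}1\to s_j$ uniformly on $T_j$, Lemma 3.4 iii) gives points of $S_{G_n}$ that converge to $s_j$.

If $R>1$, the centre of a cube is a fixed point of $F$ with derivative $R^{-1/d}I$. So $G_n$ has a nearby fixed point with Jacobian $1/R_n$, where $R_n\to R$. At this point $\mathcal L_{G_n}^j1\ge R_n^j$ for all $j$, and Lemma 3.3 gives $[1,R_n]\subset S_{G_n}$. If $R=1$, use $1\in S_{G_n}$. This proves i).

Every admissible set is a Hausdorff limit of sets of the form in i). This gives ii). $\square$

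### 6.3. A Smooth Witness Of Infinite Height

Define a decision problem on $\Omega^1_{\mathcal X}$ by
$$\Xi(F):=\begin{cases}1,&\sigma_{\rm ap}(\mathcal K_F)\text{ has at most countably many connected components},\\0,&\text{otherwise}.\end{cases}$$

**Theorem 6.4.** Let $1\le p<\infty$. If $\mathcal X$ is rigid, then $\mathrm{SCI}_G(\Xi)=0$. If $\mathcal X$ is flexible, then $\mathrm{SCI}_G(\Xi)=\infty$, even on a subclass of $\Omega^1_{\mathcal X}$ that is compact in the $C^\infty$ topology.

*Proof.* On a rigid manifold $\Xi\equiv1$ by Theorem 6.1. Let $\mathcal X$ be flexible.

**Step 1: the coded sets.** Let $C$ be the middle-thirds Cantor set built in $[1/2,3/4]$, and let $\mathcal V$ be the set of finite binary words. For $v\in\mathcal V$, let $I_v$ be the corresponding closed interval of the construction and $U_v$ its open middle third. For $A\subset\mathcal V$, put
$$S_A:=[1/4,1]\setminus\bigcup_{v\in A}U_v .$$
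We regard $A$ as a point of the compact space $\{0,1\}^{\mathcal V}$.

**Step 2: the coded maps.** Let $F$ carry a model for $[1/4,1]$, and use the notation of Section 5.1. In this model $e=0$ on $[-3,3]$.

Choose smooth odd functions $e_v$ that, on $[0,\infty)$, are positive where $w(x)\in U_v$ and zero elsewhere. Scale them so that $\sum_v\|e_v\|_{C^n}$ is finite for every $n$ and small for $n=2$. Put
$$f_A:=\mathrm{id}-\sum_{v\in A}e_v,\qquad B_A(x,y):=\big(f_A(x),\ f_A'(x)^{-1/m}y\big).$$
Replacing $e$ by $e+\sum_{v\in A}e_v$ gives a model for $S_A$. Its main branch is $B_A\circ g_0$, and its other branches and its density are unchanged.

Choose a smooth cutoff $\zeta:\mathbb R^m\to[0,1]$ with compact support in $(-4,4)^m$ that equals $1$ on $[-a,a]^m$. Set
$$\Theta_A:=\mathrm{id}+\zeta(y)\,(B_A-\mathrm{id}),\qquad F_A:=F\circ\Theta_A^{-1}.$$
The map $\Theta_A$ is $C^1$-close to the identity, so it is a diffeomorphism. Its support lies in the interior of $Z$ and misses the columns. Since $H=0$ on $Z$, it preserves $H\omega$. The inverse branches of $F_A$ near $Z$ are $B_A\circ g_0,g_1,\dots,g_{\ell-1}$. So $F_A$ carries the model for $S_A$, and
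$$\sigma_{\rm ap}(\mathcal K_{F_A})=\Sigma_p(S_A).$$
The map $A\mapsto F_A$ is continuous into $C^\infty(\mathcal X,\mathcal X)$, so its image is compact.

**Step 3: finite information.** The map $\Theta_A$ is the identity outside the disjoint sets $\{u\in Z:w(x)\in U_v\}$, and it maps each of them onto itself. On the set with index $v$, it depends only on whether $v\in A$. Hence each point value of $F_A$ depends on at most one coordinate of $A$.

It follows that $A\mapsto\Gamma(F_A)$ is locally constant for every general algorithm $\Gamma$. A tower of finite height for $\Xi$ would therefore make $A\mapsto\Xi(F_A)$ a Borel function.

**Step 4: the predicate is not Borel.** For a compact set $K\subset C$, let $A(K):=\{v:I_v\cap K\ne\emptyset\}$. This depends continuously on $K$.

Two distinct points of $K$ are separated by some $U_v$ with $v\in A(K)$. So they lie in different components of $S_{A(K)}$.

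Conversely, the left endpoint of a component of $S_{A(K)}$ is $1/4$, an endpoint of a removed gap, or a limit of infinitely many distinct removed gaps. In the last case it lies in $K$, because the corresponding intervals $I_v$ meet $K$ and their lengths tend to zero.

Thus $\Xi(F_{A(K)})=1$ if and only if $K$ is at most countable. By Hurewicz's theorem, the countable compact subsets of the Cantor set do not form a Borel set [Ke, Theorem 27.5]. By Step 3, no tower of finite height exists. $\square$

## 7. Conclusion And Outlook

Table 1 collects the results for $C^1$ maps of closed connected manifolds with bounded Koopman operator on $L^p$, $1\le p<\infty$.

| | $\mathcal X$ rigid | $\mathcal X$ flexible |
|---|---|---|
| $\sigma_{\rm ap}$, finite order $q$ | $E_q$ | $E_q$ |
| $\sigma_{\rm ap}$, infinite order | all $\Sigma_p([s,R])$, $0<s\le1\le R$ | all $\Sigma_p(S)$, $S$ admissible |
| $\mathrm{SCI}_G(\Xi)$ | $0$ | $\infty$ |

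*Table 1. Summary of Theorems 6.1 and 6.4.*

The classification also restricts what a convergent computation can return. For a $C^1$ map of infinite order on a rigid manifold, a gap between computed spectral circles cannot persist in the limit. On a flexible manifold such a gap can be real and stable under perturbation.

Three questions are left open.

- **Real-analytic maps.** Analytic maps are $C^1$-dense, so by Theorem 6.3 their spectra approximate every admissible set on a flexible manifold. Our exact construction uses flat functions. Which sets occur exactly?
- **Small degree.** Proposition 5.4 uses more than $6^d+d$ sheets. Can every admissible set be realized in the homotopy class of each nontrivial self-covering in dimension at least two?
- **Boundaries and critical points.** In both settings the transfer operator need not preserve $C(\mathcal X)$. Lemma 3.4 would need a replacement before a classification could be attempted.
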